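\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Ts}{\mathcal{T}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\Ws}{\mathcal{W}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Linear-Quadratic Mean-Field Games with Local Information\\
Can Have No Stationary Linear Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider infinite-horizon discrete-time linear-quadratic mean-field games
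(LQ-MFGs) in which the mean field and a common noise of intensity $\sigma$ enter
the dynamics, and each agent sees only its own state. For open-loop stable,
strongly monotone games, we prove that a linear equilibrium always exists, with
no contraction condition. We then show that it may be forced to remain
non-stationary. If the certainty-equivalent feedback makes the population mean
exponentially unstable, then in \emph{every} linear equilibrium the variance of
the mean field reaches a level independent of $\sigma$ in every window of
$O(\log(1/\sigma))$ steps, although its time average is $O(1/\log(1/\sigma))$.
For small $\sigma>0$, no stationary linear control is then even an approximate
equilibrium, whatever its memory. If that feedback stabilizes the mean, a
stationary linear equilibrium exists for small $\sigma$. Finally, for a scalar
minimum-variance game we find the exact threshold at every $\sigma>0$. A
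stationary linear equilibrium exists if and only if the coupling is at most the
conformal radius of an explicit plane domain, and it is then given by a Riemann
map. Beyond the threshold, the equilibrium started from rest is unique among all
controls, linear or not, and its impulse responses do not converge in $\ell^2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Mean-field games (MFGs) \cite{huang2007,lasry2007} replace a large population by
one generic agent facing an aggregate trajectory. For multi-agent reinforcement
learning (RL), much of their appeal is that the resulting controllers are
\emph{local}: an agent needs its own state and nobody else's.

Zaman, Zhang, Miehling and Ba\c{s}ar \cite{zaman2020} developed an RL algorithm
for infinite-horizon LQ-MFGs whose mean-field equilibrium (MFE) is
non-stationary. Their key structural result is that, under a contraction
condition, the equilibrium mean obeys $\bar Z_{t+1}=F^*\bar Z_t$ with $F^*$
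stable. The equilibrium is thus produced by a time-invariant linear system,
which is what makes it learnable, and its non-stationarity is a transient.

A transient is invisible to the long-run average cost. The motion of the mean
field matters in the long run when it is continually excited, for instance by a
common shock. An agent with local information must then infer the mean field
from its own trajectory. What that trajectory reveals depends on the inferences
of all the other agents. This is Townsend's problem of forecasting the forecasts
of others \cite{townsend1983}. The usual approach is to look for a stationary
linear equilibrium, allowing infinite memory if necessary.

We ask whether this weakest form of the structure in \cite{zaman2020} survives.
Does a stable, monotone, time-invariant LQ-MFG with local information have a
time-invariant linear equilibrium? We show that it need not, even though linear
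equilibria exist, and we describe what they do.

\vspace{5pt}
\noindent\textbf{Contribution.}
Let $M=A+\bar A-BK$, where $\bar A$ is the mean-field coupling in the dynamics
and $K$ is the gain of the single-agent linear quadratic regulator (LQR). Write
$\rho(\cdot)$ for the spectral radius. The first three results assume open-loop
stability and strong monotonicity (Assumption~\ref{asm:main}). The monotonicity
is automatic for the tracking cost of \cite{zaman2020}.
(\textbf{1}) A linear MFE with local information exists for every noise
intensity $\sigma$ (Theorem~\ref{thm:exist}).
(\textbf{2}) If $\rho(M)>1$ and $\sigma>0$ is small, every linear MFE alternates
forever between long calm periods and bursts whose size does not vanish with
$\sigma$ (Theorem~\ref{thm:burst}).
(\textbf{3}) For small $\sigma>0$, a stationary linear MFE exists if
$\rho(M)<1$. If $\rho(M)>1$, every stationary linear local control can be
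improved by a fixed amount (Theorem~\ref{thm:stat}). No learning algorithm that
outputs such controls can then approach equilibrium, however many samples it
uses.
(\textbf{4}) For a scalar minimum-variance game, we determine for all parameter
values whether a stationary linear equilibrium exists, and we identify it. In
this game the equilibrium started from rest is unique among all measurable
controls, so our non-stationarity results for it need no linearity restriction
(Theorem~\ref{thm:exact}).

\vspace{5pt}
\noindent\textbf{Related Work.}
RL for discrete-time LQ-MFGs is studied in \cite{fu2019,zaman2020} under
contraction conditions and without common noise. The model of \cite{fu2019}
includes the mean field in the dynamics, as ours does. Wang and Zhang
\cite{wang2019} showed that stability of the continuous-time analogue of $M$ is
necessary for their certainty-equivalent decentralized laws to stabilize a
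finite population. Yardim, Goldman and He \cite{yardim2024} showed that
expansive population dynamics amplify sampling noise exponentially. Both works
evaluate a policy computed from a deterministic mean field. Our subject is the
exact equilibrium, in which agents respond optimally to the amplified noise.
Recent work on partial information includes a finite-horizon existence theorem
with exogenous signals under a small-gain condition \cite{wpr2026}, and an RL
method with recurrent policies \cite{wibault2026}.

The closest results are in the economics of dispersed information, where
frequency-domain methods are standard \cite{futia1981,kasa2000}. Huo and
Takayama \cite{huo2024} proved that stationary equilibria have finite-state
representations when signals follow finite ARMA processes, and that this can
fail when signals are endogenous. Chahrour and Jurado \cite{chahrour2024} proved
that the equilibrium state in Townsend's original model is infinite-dimensional.
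See also \cite{babichenko2026} on the strategic version of the problem. The
results of \cite{huo2024,chahrour2024} concern the dimension of a stationary
equilibrium, and ours concern its existence. Futia \cite{futia1981} found
non-existence in a stationary market model in which the price is observed
without noise, so that its information content can jump. In our model every
signal carries private noise of unit variance, beliefs depend continuously on
strategies, and equilibria exist. To our knowledge, the loss of stationarity in
such a setting has not been established before.

Our tools are classical: C\'ea's quasi-optimality argument, exponential weights
in the manner of Combes and Thomas, a determinant form of Bode's sensitivity
integral, an invariant cone, and Lindel\"of's principle for Green's functions.

Section~\ref{sec:model} sets up the game and Section~\ref{sec:exist} proves
existence. Section~\ref{sec:analysis} contains the results on stationarity, and
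Section~\ref{sec:conc} concludes.

\section{Linear-Quadratic Mean-Field Games with Local Information}
\label{sec:model}

Each of $N$ agents has a state $Z^n_t\in\RR^m$ and a control $U^n_t\in\RR^p$,
with
\begin{align*}
Z^n_{t+1}=AZ^n_t+\bar A\bar Z^N_t+BU^n_t+W^n_{t+1}+\sigma W^0_{t+1},
\qquad \bar Z^N_t=\frac1N\sum_{n=1}^N Z^n_t .
\end{align*}
All noise vectors are independent with law $\mathcal N(0,I)$. An agent observes
only its own past states and controls. We study the limit $N=\infty$, in which
the generic agent has dynamics and stage cost
\begin{align}
Z_{t+1}&=AZ_t+\bar A\bar Z_t+BU_t+W_{t+1}+\sigma W^0_{t+1},\label{eq:dyn}\\
c_t&=(Z_t-\Gamma\bar Z_t)^TC_Z(Z_t-\Gamma\bar Z_t)+U_t^TC_UU_t ,\label{eq:cost}
\end{align}
with $C_Z\ge0$ and $C_U>0$. Its average cost is
$J=\limsup_{T}T^{-1}\sum_{t=1}^T\EE c_t$. The dynamics and cost of
\cite{zaman2020} correspond to $\bar A=0$, $\sigma=0$ and $\Gamma=I$.

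We use two time axes. On $\NN=\{1,2,\dots\}$ the game starts from rest: all
variables, including the noises, vanish for $t\le0$. The axis $\ZZ$ serves to
describe steady states. We write $|\cdot|$ for the Euclidean and spectral norms,
and $\|X\|=(\EE|X|^2)^{1/2}$. Constants $c,C>0$ and $\alpha\in(0,1)$ may change
from line to line. They depend only on $(A,\bar A,B,C_Z,C_U,\Gamma)$, and never
on $\sigma$, time or the control. The variable $z$ denotes the lag operator, and
$X^*(z)=X(1/z)^T$. Let
\[
G(z)=z(I-zA)^{-1}B,\qquad \bar G(z)=z(I-z(A+\bar A))^{-1}B .
\]

\begin{assumption}\label{asm:main}
We have $\rho(A)<1$ and $\rho(A+\bar A)<1$, and
$\Pi:=C_U+G^*C_Z(I-\Gamma)\bar G$ has positive definite Hermitian part on
$|z|=1$.
\end{assumption}

The condition on $\Pi$ is strong monotonicity of the game in the controls; see
Lemma~\ref{lem:weights}. For $\Gamma=I$ we have $\Pi=C_U$, so it holds for every
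$C_Z$. Assumption~\ref{asm:main} is in force until Section~\ref{sec:exact}.

Let $\Fs_t$ be generated by $(W_s,W^0_s)_{s\le t}$. A \emph{control} is an
$(\Fs_t)$-adapted process $U$ with $\sup_t\|U_t\|<\infty$. When the population
uses $U$, the mean control is $\bar U_t=\EE[U_t\mid W^0]$, and the mean field
$\bar Z_t=\EE[Z_t\mid W^0]$ solves
\begin{align}\label{eq:mean}
\bar Z_{t+1}=(A+\bar A)\bar Z_t+B\bar U_t+\sigma W^0_{t+1}.
\end{align}
On $\ZZ$ we take the solutions of \eqref{eq:dyn} and \eqref{eq:mean} that are
bounded in mean square. The new observation at time $t$ is
\begin{align}\label{eq:signal}
Y_t:=Z_t-AZ_{t-1}-BU_{t-1}=\xi_t+W_t,\qquad
\xi_t:=\bar A\bar Z_{t-1}+\sigma W^0_t .
\end{align}
The agent's information is therefore the $\sigma$-field $\Ys_t$ generated by
$(Y_s)_{s\le t}$. It depends on the population's control, but a single agent
cannot alter it.

A control is \emph{local} if $U_t$ is $\Ys_t$-measurable for all $t$. It is
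\emph{linear} if each $U_t$ is a mean-square convergent linear combination of
the noises. It is \emph{stationary linear} if, in addition, the time axis is
$\ZZ$ and the coefficients depend only on the lag. The steady state of any
time-invariant linear own-state controller that stabilizes the population is a
stationary linear local control, whatever the order of the controller.

\begin{definition}\label{def:mfe}
A local control $U$ is an MFE if, with $\bar Z$ held fixed, no square-integrable
$(\Ys_t)$-adapted change of $U$ at finitely many times makes the total change in
$\sum_t\EE c_t$ negative.
\end{definition}

The change in cost is an absolutely convergent series, because $A$ is stable.
The definition refines average-cost optimality, which places no constraint on
sparse sets of times. For any control, define the costate, the gradient and the
residual
\begin{align}\label{eq:grad}
p_t=\sum_{j\ge0}(A^T)^jC_Z(Z_{t+j}-\Gamma\bar Z_{t+j}),\qquad
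r_t=C_UU_t+B^Tp_{t+1},\qquad
\epsilon(U)=\sup_t\big\|\EE[r_t\mid\Ys_t]\big\| .
\end{align}

\begin{lemma}\label{lem:foc}
A local control $U$ is an MFE if and only if $\epsilon(U)=0$. On $\NN$, an MFE
minimizes $J$ over all square-integrable $(\Ys_t)$-adapted deviations. If $U$ is
stationary linear and local, some $(\Ys_t)$-adapted deviation lowers $J$ by at
least $c\,\epsilon(U)^2$.
\end{lemma}

\begin{proof}
A finitely supported change $\delta$ alters the total cost by
$2\sum_t\EE[\delta_t^Tr_t]$ plus a nonnegative quadratic form in $\delta$. This
gives the first claim.

A deviation $U+\delta$ with finite $J$ has $\sum_{t\le T}\|\delta_t\|^2=O(T)$.
By convexity, it changes the cost up to time $T$ by at least
$2\sum_{t\le T}\EE[\delta_t^Tr^{(T)}_t]$, where $r^{(T)}_t$ is $r_t$ with the
terms after time $T$ removed. Now $\|r_t-r_t^{(T)}\|=O(\alpha^{T-t})$ and
$\EE[\delta_t^Tr_t]=0$. The change is thus at least $-O(\sqrt T)$, which gives
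the second claim.

For the third, take the stationary change $\delta_t=-s\,\EE[r_t\mid\Ys_t]$. It
alters the cost per step by at most $(-2s+Cs^2)\epsilon(U)^2$. Choose $s=1/C$.
\end{proof}

Let $P\ge0$ be the stabilizing solution of the Riccati equation
\[
P=C_Z+A^TPA-K^TR_PK,\qquad R_P=C_U+B^TPB,\qquad K=R_P^{-1}B^TPA .
\]
Then $H:=A-BK$ is stable. If all agents use the LQR feedback $-KZ_t$, the mean
field has state matrix
\begin{align}\label{eq:M}
M:=A+\bar A-BK .
\end{align}

Assumption~\ref{asm:main} is compatible with $\rho(M)>1$, and together they
define an open set of games. For example, take $m=p=1$, $B=C_U=\Gamma=1$,
$A=0.5$, $C_Z=0.1$ and $\bar A=-1.48$. Then $P\ge0.1$, so $K\ge1/22$ and
$M<-1.02$. These data also satisfy the contraction condition of
\cite{zaman2020}, whose constant is below $0.5+0.1/0.25=0.9$. If $\bar Z_t$ were
observed, $U_t=-K(Z_t-\bar Z_t)$ would be a time-invariant equilibrium of this
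game, with mean-field variance $O(\sigma^2)$.

\section{Existence of a Mean-Field Equilibrium}
\label{sec:exist}

Writing $Z-\Gamma\bar Z=(Z-\bar Z)+(I-\Gamma)\bar Z$ in \eqref{eq:grad} shows
that the gradient is affine in the population's control:
\begin{align}\label{eq:affine}
r(U)=\Ls U+f^0+\sigma f^1,\qquad
\Ls U=(C_U+G^*C_ZG)(U-\bar U)+\Pi\bar U .
\end{align}
Here $f^0$ and $f^1$ are fixed linear functions of the noises with
$\|f^0_t\|+\|f^1_t\|\le C$. For a positive square-summable sequence $w$, let
$\langle U,U'\rangle_w=\sum_tw_t^2\,\EE[U_t^TU_t']$, with norm $\|\cdot\|_w$.

\begin{lemma}\label{lem:weights}
There is $\kappa>0$ such that, whenever $|\log w_{t+1}-\log w_t|\le\kappa$ for
all $t$,
\[
\langle\Ls U,U\rangle_w\ge c\|U\|_w^2,\qquad \|\Ls U\|_w\le C\|U\|_w .
\]
\end{lemma}

\begin{proof}
The map $U\mapsto\bar U$ is an orthogonal projection. On its kernel and on its
range, $\Ls$ is a convolution whose symbol is bounded and has positive definite
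Hermitian part. On $\NN$ it is the compression of that convolution. Parseval's
identity gives both bounds in the unweighted norm. The $(t,s)$ entry of either
convolution is at most $C\alpha^{|t-s|}$. Conjugation by $w$ changes it by at
most $C\alpha^{|t-s|}(e^{\kappa|t-s|}-1)$. By Schur's test the operator changes
by $O(\kappa)$ in norm, so the bounds persist for small $\kappa$.
\end{proof}

\begin{theorem}\label{thm:exist}
Under Assumption~\ref{asm:main}, for every $\sigma\ge0$ the game on $\NN$ has a
linear MFE.
\end{theorem}

\begin{proof}
Let $w^\tau_t=e^{-\kappa|t-\tau|}$ and $[U]=\sup_\tau\|U\|_{w^\tau}$. By
Lemma~\ref{lem:weights}, there are $s>0$ and $\gamma\in(0,1)$ such that
$I-s\Ls$ has norm at most $1-\gamma$ for every $\|\cdot\|_{w^\tau}$. Let $\Us$
be the set of linear controls with $[U]\le s[f^0+\sigma f^1]/\gamma$. Each $U_t$
ranges over a bounded subset of a finite-dimensional space. By Fatou's lemma,
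$\Us$ is closed in the product topology. Hence it is compact and convex.

Let $\Ys_t(U)$ be the information generated by $U$, and define
\[
\Ts(U)_t=\EE\big[U_t-s\,r_t(U)\,\big|\,\Ys_t(U)\big].
\]
All variables are jointly Gaussian, so $\Ts(U)$ is linear. Conditional
expectation does not increase any coordinate's norm. Therefore
$[\Ts(U)]\le(1-\gamma)[U]+s[f^0+\sigma f^1]$, and $\Ts$ maps $\Us$ into itself.

The map $U\mapsto r_t(U)$ is mean-square continuous on $\Us$, by dominated
convergence. The vector $(Y_1,\dots,Y_t)$ depends continuously on finitely many
coordinates of $U$, and its covariance is at least $I$. The Gaussian regression
formula then shows that $\Ts$ is continuous. By the Schauder--Tychonoff theorem
it has a fixed point $U$. This control is local, and so
$\EE[r_t\mid\Ys_t]=0$ for all $t$. Apply Lemma~\ref{lem:foc}.
\end{proof}

A linear MFE on $\NN$ is a rule $U_t=\sum_{s\le t}k_{t,s}Y_s$. If $N$ agents use
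this rule, $\bar Z^N$ solves the same linear equations as $\bar Z$, with
$\sigma W^0$ replaced by $\sigma W^0+N^{-1}\sum_nW^n$. For $\sigma>0$ this gives
$\|\bar Z^N_t-\bar Z_t\|^2=\|\bar Z_t\|^2/(N\sigma^2)$ at every $t$. The behavior
described next is thus shared, uniformly in time, by large finite populations
that use the rule.

\section{Analysis}
\label{sec:analysis}

\subsection{Calm periods and bursts}

In this subsection $0<\sigma\le1/2$ and $\ell:=\log(1/\sigma)$. We fix a linear
local control $U$, on either time axis, with $\epsilon:=\epsilon(U)\le1$. Let
$v_t=U_t+KZ_t$ be its departure from the LQR feedback, so that
\begin{align}\label{eq:closed}
Z_{t+1}=HZ_t+Bv_t+Y_{t+1}.
\end{align}
Let $\Sigma_T$ be the covariance of $(\xi_1,\dots,\xi_T)$, and let
$I_T=\log\det(I+\Sigma_T)$. This is twice the information that $Y_1,\dots,Y_T$
carry about the common noise.

\begin{proposition}\label{prop:apriori}
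For all $t$ and $T$,
\begin{align}
\|Z_t\|+\|\bar Z_t\|&\le C,\label{eq:E1}\\
\sum_{t=1}^T\|\bar Z_t\|^2&\le C\big(I_T+(\sigma^2+\epsilon^2)T+1\big),
\label{eq:E2}\\
\|v_t\|&\le C\epsilon+C\sum_{j\ge0}\alpha^j\|\bar Z_{t+j}\| .\label{eq:E3}
\end{align}
\end{proposition}

\begin{proof}
For any control put $b_t=p_t-PZ_t+PY_t$. The recursion
$p_t=C_Z(Z_t-\Gamma\bar Z_t)+A^Tp_{t+1}$ and the Riccati equation give
\begin{align}
r_t&=R_Pv_t+B^Tb_{t+1},\label{eq:r}\\
b_t&=PY_t-C_Z\Gamma\bar Z_t+K^TR_Pv_t+A^Tb_{t+1}\label{eq:bA}\\
&=PY_t-C_Z\Gamma\bar Z_t+K^Tr_t+H^Tb_{t+1}.\label{eq:bH}
\end{align}

We compare $U$ with $U^\circ_t=-K\sum_{j\ge0}H^jW_{t-j}$, the LQR response to
the private noise. When $\sigma=0$, this control has $\bar Z=0$, $v=0$ and
$Y=W$. By \eqref{eq:r} and \eqref{eq:bA}, its gradient at time $t$ then involves
only later noises. For general $\sigma$, \eqref{eq:affine} therefore gives
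$\|\EE[r_t(U^\circ)\mid\Fs_t]\|\le C\sigma$.

Let $\hat U_t=\EE[U^\circ_t\mid\Ys_t]$, where $\Ys_t$ is the information
generated by $U$, and let $\Delta=U-\hat U$. For $w$ as in
Lemma~\ref{lem:weights},
\[
c\|\Delta\|_w^2\le\langle\Ls\Delta,\Delta\rangle_w
=\langle r(U),\Delta\rangle_w-\langle r(U^\circ),\Delta\rangle_w
+\langle\Ls(U^\circ-\hat U),\Delta\rangle_w .
\]
Since $\Delta_t$ is $\Ys_t$-measurable, the two gradients may be replaced by
their conditional expectations given $\Ys_t$ and $\Fs_t$, respectively. Hence
\begin{align}\label{eq:cea}
\|U-U^\circ\|_w^2\le C\|U^\circ-\hat U\|_w^2
+C(\sigma^2+\epsilon^2)\sum_tw_t^2 .
\end{align}
The choice $w=w^\tau$ gives $\|U_\tau\|\le C$. Stability of $A$ and $A+\bar A$
then gives \eqref{eq:E1}.

Next write $I+\Sigma_T=\Lambda\Lambda^T$, with $\Lambda$ lower triangular and
with positive diagonal. The normalized innovations
$(\nu_1,\dots,\nu_T)=\Lambda^{-1}(Y_1,\dots,Y_T)$ are $(\Ys_t)$-adapted and
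standard Gaussian. Since $\xi$ is independent of $W$,
\begin{align}\label{eq:innov}
\sum_{t=1}^T\|\nu_t-W_t\|^2=2\sum_i(1-\Lambda_{ii}^{-1})
\le2\sum_i\log\Lambda_{ii}=I_T .
\end{align}
For $1\le t\le T$, the variable $\hat U_t$ approximates $U_t^\circ$ at least as
well as $-K\sum_{0\le j<t}H^j\nu_{t-j}$ does. Thus
$\sum_{t=1}^T\|U_t^\circ-\hat U_t\|^2\le C(I_T+1)$. Use \eqref{eq:cea} with
$w_t=e^{-\kappa\,\mathrm{dist}(t,[1,T])}$. The times outside $[1,T]$ contribute
at most $C$ to its right side. Since $\EE[U_t^\circ\mid W^0]=0$, we have
$\|\bar U_t\|\le\|U_t-U_t^\circ\|$. So $\sum_{t=1}^T\|\bar U_t\|^2$ is bounded by
the right side of \eqref{eq:E2}. Now \eqref{eq:E2} follows from \eqref{eq:mean}
and \eqref{eq:E1}.

Finally, iterate \eqref{eq:bH} and insert the result in \eqref{eq:r}:
\[
R_Pv_t=r_t-B^T\sum_{s>t}(H^T)^{s-t-1}
\big(PY_s-C_Z\Gamma\bar Z_s+K^Tr_s\big).
\]
Condition on $\Ys_t$. The left side is unchanged. On the right,
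$\|\EE[r_s\mid\Ys_t]\|\le\epsilon$ for $s\ge t$, and
$\EE[Y_s\mid\Ys_t]=\bar A\,\EE[\bar Z_{s-1}\mid\Ys_t]$ for $s>t$. This gives
\eqref{eq:E3}.
\end{proof}

We now use the fact that an agent cannot tell the two sources of its signal
apart. For a linear adapted process $X$, define its private and common impulse
responses
\[
X^{\rm p}_{t,s}=\EE[X_tW_s^T],\qquad X^{\rm c}_{t,s}=\EE[X_t(W^0_s)^T],
\]
and put $\Psi=\xi^{\rm c}$. These arrays vanish for $s>t$. If $X_t$ is
$\Ys_t$-measurable, then
\begin{align}\label{eq:kernel}
X^{\rm c}_{t,u}=\sum_{s=u}^tX^{\rm p}_{t,s}\Psi_{s,u}.
\end{align}
Indeed, this is immediate from \eqref{eq:signal} for finite linear combinations
of $(Y_s)_{s\le t}$. By Gaussianity $X_t$ is a mean-square limit of such
combinations, and both sides pass to the limit. The identity applies to $X=Z$
and $X=v$. Note also that $Z^{\rm c}=\bar Z^{\rm c}$.

Let $\delta_T=\sum_{t=1}^T\|\EE[\xi_t\mid W^0_s,\,s\le0]\|^2$. It is zero on
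$\NN$, and it is $o(T)$ for a stationary linear control.

\begin{proposition}\label{prop:calm}
For all $T$,
$\ \sum_{t=1}^T\|\bar Z_t\|^2\le C\big(T/\ell+\epsilon^2T+1+\delta_T\big)$.
\end{proposition}

\begin{proof}
By \eqref{eq:signal} and \eqref{eq:kernel},
\[
\Psi_{t,u}-\sum_{s=u}^{t-1}\bar AZ^{\rm p}_{t-1,s}\Psi_{s,u}
=\sigma\mathbf 1_{\{t=u\}}I .
\]
Restricted to indices in $[1,T]$, this reads $E\Psi_T=\sigma I$, where $E$ is
lower triangular with unit diagonal. By \eqref{eq:E1}, the sum of the squared
entries of $E$ is at most $CT$. Its singular values $s_i$ have product one, so
\[
\sum_i\log^+(1/s_i)=\sum_i\log^+s_i\le\sum_is_i^2\le CT .
\]
Hence at most $CT/\ell$ of them are smaller than $\sqrt\sigma$. Equivalently, at
most $CT/\ell$ of the eigenvalues $\mu_i=\sigma^2/s_i^2$ of $\Psi_T\Psi_T^T$
exceed $\sigma$.

We have $\Sigma_T=\Psi_T\Psi_T^T+\Sigma'$, with $\Sigma'\ge0$ and
$\tr\Sigma'=\delta_T$. Apply $\log(1+\mu)\le\sqrt\mu$ and the Cauchy--Schwarz
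inequality to the eigenvalues above $\sigma$. This gives
\[
I_T\le\delta_T+\sum_i\log(1+\mu_i)
\le\delta_T+m\sigma T+C\sqrt{(T/\ell)\tr\Sigma_T}.
\]
Let $S=1+\sigma^2T+\sum_{t=1}^T\|\bar Z_t\|^2$, so that $\tr\Sigma_T\le CS$. By
\eqref{eq:E2} and $\sigma\le1/\ell$,
\[
S\le C\sqrt{ST/\ell}+C\big(T/\ell+\epsilon^2T+1+\delta_T\big).
\]
Young's inequality absorbs the first term.
\end{proof}

The mean field is therefore small at most times. When $\rho(M)>1$ it cannot stay
small for long, because agents who expect a small mean field revert to the LQR
feedback.

\begin{proposition}\label{prop:burst}
Suppose $\rho(M)>1$. There are $\epsilon_0,c,C>0$, independent of $\sigma$ and
$U$, such that if $\epsilon\le\epsilon_0$, then every interval of at least
$C\ell$ times contains a time $t$ with $\|\bar Z_t\|^2\ge c$.
\end{proposition}

\begin{proof}
Split $d\in\RR^m$ as $d^++d^-$ along the invariant subspaces of $M$ for
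eigenvalues of modulus $>1$ and $\le1$. Choose norms on these subspaces and
numbers $1<\beta_-<\beta_+$ with
\[
|Md^+|_+\ge\beta_+|d^+|_+,\qquad |Md^-|_-\le\beta_-|d^-|_-,\qquad
|d^+|_++|d^-|_-\le|d| .
\]
Then $\varphi(d)=|d^+|_+-|d^-|_-$ is $1$-Lipschitz. Fix a unit vector $e$ with
$\varphi(e)>0$. With $\beta=(\beta_++\beta_-)/2$ and some
$\gamma\in(0,\varphi(e)/2]$,
\begin{align}\label{eq:cone}
\varphi(Md)\ge\beta\varphi(d)+\gamma|d|\qquad\text{for all }d .
\end{align}

Fix a time $\tau$, and let $d_t=Z^{\rm c}_{t,\tau}e/\sigma$ be the response of
the mean field to a common shock at $\tau$. Then $d_\tau=e$. By
\eqref{eq:signal}, \eqref{eq:closed} and \eqref{eq:kernel},
\[
d_{t+1}=Md_t+Bv^{\rm p}_{t,\tau}e
+B\sum_{s=\tau+1}^tv^{\rm p}_{t,s}\bar Ad_{s-1},\qquad t\ge\tau .
\]
Let $D_t=1+\sum_{s=\tau}^{t-1}|d_s|$. Since $|v^{\rm p}_{t,s}|\le\|v_t\|$, there
is a constant $\theta>0$ such that $\|v_t\|\le\theta$ implies
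$|d_{t+1}-Md_t|\le(\beta-1)\gamma D_t$. In that case \eqref{eq:cone} gives
\[
\varphi(d_{t+1})-\gamma D_{t+1}
\ge\beta\varphi(d_t)+\gamma|d_t|-(\beta-1)\gamma D_t-\gamma(D_t+|d_t|)
=\beta\big(\varphi(d_t)-\gamma D_t\big).
\]
If $\|v_t\|\le\theta$ for all $\tau\le t<\tau+L$, it follows that
$|d_{\tau+L}|\ge\beta^L\varphi(e)/2$. But
$\sigma|d_{\tau+L}|\le\|\bar Z_{\tau+L}\|\le C$, so $L\le C\ell$.

Thus $\|v_t\|>\theta$ for some $t\in[\tau,\tau+C\ell]$. Choose $\epsilon_0$ and
$j_0$ so that, in \eqref{eq:E3}, the term $C\epsilon$ and the terms with $j>j_0$
sum to at most $\theta/2$. This is possible by \eqref{eq:E1}. Then
$\|\bar Z_{t+j}\|\ge c$ for some $j\le j_0$. Since $\ell\ge\log2$, the shift
$j_0$ can be absorbed in $C\ell$.
\end{proof}

\begin{theorem}\label{thm:burst}
Let Assumption~\ref{asm:main} hold and let $\rho(M)>1$. There are $c,C>0$ such
that, for every $\sigma\in(0,1/2]$ and every linear MFE on $\NN$:
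\begin{enumerate}
\item[(a)] every interval of at least $C\log(1/\sigma)$ times contains a time
$t$ with $\EE|\bar Z_t|^2\ge c$;
\item[(b)] $\displaystyle\limsup_{T\to\infty}\frac1T\sum_{t=1}^T
\EE|\bar Z_t|^2\le\frac{C}{\log(1/\sigma)}$.
\end{enumerate}
In particular, for all small $\sigma>0$, linear MFEs exist and in none of them
does the law of $\bar Z_t$ converge as $t\to\infty$.
\end{theorem}

\begin{proof}
Apply Propositions~\ref{prop:burst} and~\ref{prop:calm} with
$\epsilon=\delta_T=0$. If $C/\log(1/\sigma)<c$, then $\EE|\bar Z_t|^2$ does not
converge. As $\bar Z_t$ is centered Gaussian, neither does its law. Existence is
Theorem~\ref{thm:exist}.
\end{proof}

By (a), the order of the bound in (b) is exact.

\subsection{Stationary controls}

\begin{theorem}\label{thm:stat}
Let Assumption~\ref{asm:main} hold. There are $\sigma_0,c>0$ such that the
following holds for $0<\sigma\le\sigma_0$.
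\begin{enumerate}
\item[(a)] If $\rho(M)<1$, there is a stationary linear MFE, with
$\EE|\bar Z_t|^2=O(\sigma^2)$.
\item[(b)] If $\rho(M)>1$, there is none. Moreover, whichever stationary linear
local control the population uses, an agent can lower its average cost by at
least $c$ using only its local information.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\Ws_+$ denote the Banach space of matrix power series in $z$, of the
appropriate size, with absolutely summable real coefficients. Let $[\cdot]_+$
retain the nonnegative powers of $z$. We look for $v=V(z)Y$ with $V\in\Ws_+$.
Put
\[
\Theta=(I-zH)^{-1}(I+zBV),\qquad \psi=\sigma(I-z\bar A\Theta)^{-1}.
\]
At $V=0$ we have $I-z\bar A\Theta=(I-zM)(I-zH)^{-1}$, which is invertible in
$\Ws_+$. So $\psi/\sigma$ is a smooth $\Ws_+$-valued function of $V$ near $0$.
The processes $Y=W+\psi W^0$, $Z=\Theta Y$, $U=VY-KZ$ and
$\bar Z=\Theta\psi W^0$ satisfy \eqref{eq:dyn}, \eqref{eq:mean} and
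\eqref{eq:signal}, and $U$ is local.

Write $r=r^{\rm p}(z)W+r^{\rm c}(z)W^0$. By \eqref{eq:r} and \eqref{eq:bA},
$r^{\rm p}=(I+KG)^*R_PV+G^*P$, and $r^{\rm c}/\sigma$ is a smooth function of
$V$ with values in the absolutely summable Laurent series. The equilibrium
condition is $\EE[r_tY_{t-j}^T]=0$ for all $j\ge0$. Since $[G^*P]_+=0$, it reads
\[
\big[(I+KG)^*R_PV\big]_++\big[r^{\rm c}\psi^*\big]_+=0 .
\]
The series $I+KG$ has inverse $I-zK(I-zH)^{-1}B$ in $\Ws_+$. The first term is
therefore a linear isomorphism of $\Ws_+$. The second is $\sigma^2$ times a
smooth function of $V$. The implicit function theorem gives a solution
$V=O(\sigma^2)$, and then $\Theta\psi=O(\sigma)$.

(b) Let $U$ be stationary linear and local, with
$\epsilon(U)\le\min(\epsilon_0,1)$. Then $\|\bar Z_t\|^2$ is constant in $t$.
Proposition~\ref{prop:burst}, and Proposition~\ref{prop:calm} with $T\to\infty$,
give
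\[
c\le\|\bar Z_t\|^2\le C\big(1/\ell+\epsilon(U)^2\big).
\]
For small $\sigma$ this bounds $\epsilon(U)$ below by a positive constant. The
claim follows from Lemma~\ref{lem:foc}.
\end{proof}

\subsection{Exact threshold in a minimum-variance game}
\label{sec:exact}

Theorems~\ref{thm:burst} and~\ref{thm:stat} concern small common noise and
linear equilibria. We now treat a game in which all noise levels can be handled,
and in which the equilibrium on $\NN$ is unique. Let $m=p=1$ and
\[
Z_{t+1}=\lambda\bar Z_t+U_t+W_{t+1}+\sigma W^0_{t+1},\qquad c_t=Z_t^2,
\]
with $\lambda\in\RR$ and $\sigma>0$. Each agent tries to hold its state at zero,
and control is free. Assumption~\ref{asm:main} is not imposed, and we do not
require second moments to be bounded in time. The control $U_t$ affects only
$c_{t+1}$, so optimality in the sense of Definition~\ref{def:mfe} means
$U_t=-\lambda\EE[\bar Z_t\mid\Ys_t]$. An equilibrium is thus an
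$(\Fs_t)$-adapted square-integrable solution of
\begin{align}\label{eq:mv}
Y_t=\lambda\bar Z_{t-1}+\sigma W^0_t+W_t,\qquad
Z_t=Y_t-\EE[Y_t\mid\Ys_{t-1}],\qquad \bar Z_t=\EE[Z_t\mid W^0].
\end{align}
If agents observed the mean field, the equilibrium would be
$\bar Z_t=\sigma W_t^0$ for every $\lambda$.

Let $\DD$ be the open unit disc, and define
\[
\Phi(\zeta)=|\zeta|^2+\sigma^2\Big|\frac{\zeta}{1-\zeta}\Big|^2,\qquad
\Omega_\eta=\{\zeta\in\mathbb C\setminus\{1\}:\Phi(\zeta)<\eta^2\},\qquad
\eta_c=(1+\sigma^{2/3})^{3/2}.
\]
When $\Omega_\eta$ is simply connected, let $\rad(\eta)$ be its conformal
radius. This is $|x'(0)|$ for a conformal map $x$ of $\DD$ onto $\Omega_\eta$
with $x(0)=0$.

\begin{lemma}\label{lem:geom}
For $\eta>0$, the set $\Omega_\eta$ is a bounded domain, regular for the
Dirichlet problem, whose closure omits $1$. It is simply connected if and only
if $\eta\le\eta_c$. The function $\rad$ is an increasing bijection from
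$(0,\eta_c]$ onto $(0,\lambda_c(\sigma)]$, where
$\lambda_c(\sigma):=\rad(\eta_c)$. Moreover,
\[
1<\lambda_c(\sigma)=\lambda_c(1/\sigma)
<\big(1+\min(\sigma,1/\sigma)^{2/3}\big)^{3/2}\le2\sqrt2 .
\]
\end{lemma}

\begin{proof}
The function $\Phi$ tends to infinity at $1$ and at $\infty$. For
$\zeta=1+\varrho e^{i\theta}$,
\[
\Phi=(1+2\varrho\cos\theta+\varrho^2)(1+\sigma^2/\varrho^2).
\]
This is strictly decreasing in $|\theta|\in[0,\pi]$. On the ray $\theta=0$ it
decreases and then increases, with minimum $\eta_c^2$ at
$\zeta_c=1+\sigma^{2/3}$. Also,
\[
\partial_\zeta\Phi=\bar\zeta\Big(1+\frac{\sigma^2}{|1-\zeta|^2(1-\zeta)}\Big),
\]
so the only critical points are $0$ and the saddle $\zeta_c$. Every component of
$\Omega_\eta$ contains a local minimum of $\Phi$, so there is only one
component. By the monotonicity just noted, each boundary point lies on a
nondegenerate arc of the complement. This gives regularity.

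If $\eta\le\eta_c$, the complement contains the ray $[1,\infty)$. Each of its
points is joined to that ray by a circular arc in the complement. Hence
$\Omega_\eta$ is simply connected. If $\eta>\eta_c$, then $\Omega_\eta$ contains
the circle $|\zeta-1|=\sigma^{2/3}$ and omits its center.

The domains increase strictly with $\eta$ and shrink to $\{0\}$ as $\eta\to0$.
Since $\Phi$ has no local maximum, $\Omega_\eta$ is the interior of
$\{\Phi\le\eta^2\}$. The Schwarz lemma and Carath\'eodory's kernel theorem show
that $\rad$ is strictly increasing and continuous, with limit $0$ at $0$.

The involution $\zeta\mapsto\zeta/(\zeta-1)$ has derivative $-1$ at $0$ and
exchanges the critical domains for $\sigma$ and $1/\sigma$. This gives the
symmetry. The upper bound follows from it and from
$\Omega_{\eta_c}\subsetneq\eta_c\DD$. For the lower bound let
$a=\sigma^{2/3}/(1+\sigma^{2/3})$. For $|z|\le1$,
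\[
\Phi\Big(\frac z{1+az}\Big)
=\frac{|z|^2}{|1+az|^2}+\frac{\sigma^2|z|^2}{|1-(1-a)z|^2}
<\frac1{(1-a)^2}+\frac{\sigma^2}{a^2}=\eta_c^2 .
\]
The inequality is strict because the two terms are largest at $z=-1$ and $z=1$,
respectively. So $z/(1+az)$ maps the closed disc into $\Omega_{\eta_c}$, and the
Schwarz lemma gives $\lambda_c>1$.
\end{proof}

\begin{theorem}\label{thm:exact}
Consider the game \eqref{eq:mv} with $\sigma>0$.
\begin{enumerate}
\item[(a)] A stationary linear equilibrium exists if and only if
$|\lambda|\le\lambda_c(\sigma)$, and there is then only one. For
$0<|\lambda|\le\lambda_c(\sigma)$, let $\rad(\eta)=|\lambda|$, and let $x$ map
$\DD$ conformally onto $\Omega_\eta$ with $x(0)=0$ and $x'(0)=\lambda$. Then
\[
\bar Z=\frac{\sigma\,x(z)}{\lambda z\,(1-x(z))}\,W^0,\qquad
\EE Z_t^2=\frac{\eta^2}{\lambda^2},
\]
and this transfer function is not rational.
\item[(b)] On $\NN$ there is exactly one equilibrium among all measurable
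controls, and it is linear. If $|\lambda|>\lambda_c(\sigma)$, its impulse
responses $(Z^{\rm p}_{t,t-j},Z^{\rm c}_{t,t-j})_{j\ge0}$ do not converge in
$\ell^2$ as $t\to\infty$.
\item[(c)] If $1<|\lambda|<2$ and $\sigma\le1/2$, this unique equilibrium
satisfies (a) and (b) of Theorem~\ref{thm:burst}, with constants depending only
on $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The case $\lambda=0$ is immediate, so let $\lambda\ne0$. We use standard
facts on the Hardy spaces $H^q$ of the disc \cite{duren1970}.

\emph{Reduction.} In a stationary linear equilibrium, $Y=W+\psi W^0$ with
$\psi\in H^2$. Write $1+|\psi|^2=|h|^2$ on the unit circle, with $h\in H^2$
outer and $h(0)>0$. By the Kolmogorov--Wiener prediction formula, the innovation
process is $Z=(h(0)/h)Y$, with variance $h(0)^2$. So \eqref{eq:mv} is equivalent
to
\begin{align}\label{eq:x}
(1-x)\psi=\sigma,\qquad x:=\lambda h(0)z/h .
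\end{align}
Put $\eta=|\lambda|h(0)$ and $y=x/(1-x)=x\psi/\sigma$. On the circle,
\begin{align}\label{eq:level}
\Phi(x)=|x|^2+\sigma^2|y|^2=|x|^2|h|^2=\eta^2\qquad\text{a.e.}
\end{align}
The function $x$ is bounded because $|h|\ge1$. The function $y$ lies in $H^2$,
so it is bounded by \eqref{eq:level}. Also $x/z$ is outer and $x'(0)=\lambda$.

\emph{Necessity.} The function $\Phi(x)=|x|^2+\sigma^2|y|^2$ is bounded and
subharmonic in $\DD$, and it vanishes at $0$. By \eqref{eq:level} and the
maximum principle, $x(\DD)\subset\Omega_\eta$. The radial limits of $x$ lie on
$\partial\Omega_\eta$ almost everywhere.

Let $g(\zeta)=-\log|\zeta|+u(\zeta)$ be the Green's function of $\Omega_\eta$
with pole $0$. Here $u$ is harmonic in $\Omega_\eta$ and continuous on its
closure, and $g=0$ on the boundary. Consider
\[
g(x(z))+\log|z|=-\log|x(z)/z|+u(x(z)).
\]
Both terms on the right are Poisson integrals of their boundary values, since
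$x/z$ is outer and $u\circ x$ is bounded and harmonic. The boundary values of
the sum vanish almost everywhere. Hence $g(x(z))=-\log|z|$ throughout $\DD$.

As $|z|\to1$, the point $x(z)$ therefore leaves every compact subset of
$\Omega_\eta$. So $x:\DD\to\Omega_\eta$ is proper, and it takes each value of
$\Omega_\eta$ equally often, counted with multiplicity. It takes the value $0$
exactly once. Thus $x$ is a conformal bijection. By Lemma~\ref{lem:geom},
$\eta\le\eta_c$ and $|\lambda|=\rad(\eta)\le\lambda_c$. This also determines
$\eta$, $x$ and $\psi$ uniquely.

\emph{Sufficiency.} Let $x$ be the conformal map in the statement. Its
coefficients are real, because $\Omega_\eta$ is symmetric under conjugation. The
functions $x/z$, $z/x$ and $\psi:=\sigma/(1-x)$ are bounded and analytic, and
$\Phi(x)=\eta^2$ almost everywhere on the circle. Hence
$h:=\eta\,\mathrm{sgn}(\lambda)z/x$ is outer, with $|h|^2=1+|\psi|^2$ and
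$h(0)=\eta/|\lambda|$. So \eqref{eq:x} holds. The two formulas follow from
$\lambda z\bar Z=(\psi-\sigma)W^0$ and $\EE Z_t^2=h(0)^2$.

\emph{Irrationality.} If the transfer function were rational, so would be $x$
and $y$. Then \eqref{eq:level} would give the identity
\[
x(z)x(1/z)+\sigma^2y(z)y(1/z)=\eta^2 .
\]
Let $z_0$ be a pole of $y$, possibly $\infty$. Then $|z_0|>1$ and $x(z_0)=1$, so
the first term is finite at $z_0$. Hence $y$ vanishes at $1/z_0$ to at least the
order of the pole. The only zero of $y$ in $\DD$ is a simple zero at $0$. It
follows that $y=\lambda z$ and $x=\lambda z/(1+\lambda z)$. On the circle, $|y|$
is then constant and $|x|$ is not. This contradicts \eqref{eq:level}.

(b) On $\NN$, the equations \eqref{eq:mv} determine $Y_t$, $Z_t$ and $\bar Z_t$
recursively. By induction they are linear in the noises.

Suppose the impulse responses converge in $\ell^2$, to the coefficients of
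$k,k^0\in H^2$. Then the rows of $\Psi$ converge to the coefficients of
$\psi=\sigma+\lambda zk^0$. We have $k(0)=1$, and $k^0=k\psi$ by
\eqref{eq:kernel}. Define on $\ZZ$ the processes $Y=W+\psi W^0$ and
$Z=kW+k^0W^0$. The relations $\EE[Z_tY_{t-j}]=0$ for $j\ge1$ pass to the limit.
With $h$ as above, $kh$ lies in $H^1$ and is square-integrable on the circle, so
$(k-1)h\in zH^2$. Since $h$ is outer, Beurling's theorem shows that $Z_t-Y_t$
lies in the closed span of $(Y_s)_{s<t}$. So $Z$ is the innovation process of
$Y$, and we have a stationary linear equilibrium. By (a),
$|\lambda|\le\lambda_c$.

(c) Here $K=H=0$, $M=\lambda$ and $v=U$. The proofs of
Propositions~\ref{prop:calm} and~\ref{prop:burst} use only \eqref{eq:signal},
\eqref{eq:closed}, \eqref{eq:kernel} and the estimates
\eqref{eq:E1}--\eqref{eq:E3}. We verify these estimates with $\epsilon=0$.

The formula $v_t=-\lambda\EE[\bar Z_t\mid\Ys_t]$ gives \eqref{eq:E3}. Let
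$q_t=\EE Z_t^2$. The variables $\bar Z_t$ and $Z_t-\bar Z_t$ are independent
Gaussians whose variances add up to $q_t$. Hence
$\Var(\bar Z_t\mid\Ys_t)\le\Var(\bar Z_t\mid Z_t)\le q_t/4$, and
\[
q_{t+1}=1+\sigma^2+\lambda^2\Var(\bar Z_t\mid\Ys_t)
\le1+\sigma^2+\lambda^2q_t/4 .
\]
Since $|\lambda|<2$, this gives \eqref{eq:E1}. The coefficient of $W_t$ in $Z_t$
is one, so $\|\bar Z_t\|^2\le q_t-1\le C\log q_t$. Finally, the $q_t$ are the
innovation variances of $Y$, so $\sum_{t=1}^T\log q_t=I_T$. This gives
\eqref{eq:E2}.
\end{proof}

By Lemma~\ref{lem:geom}, a stationary linear equilibrium exists at every
$\sigma>0$ if $|\lambda|\le1$, and at no $\sigma>0$ if $|\lambda|\ge2\sqrt2$. As
$\sigma\to0$ the threshold tends to $1$, which agrees with the criterion on
$\rho(M)$ in Theorem~\ref{thm:stat}.

\section{Concluding Remarks}
\label{sec:conc}

With local information and common noise, open-loop stable and strongly monotone
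LQ-MFGs always have linear equilibria, but these may all fail to settle. The
mechanism is a cycle. A small mean field makes the LQR feedback nearly optimal.
When $\rho(M)>1$, that feedback amplifies the common noise until agents can see
it in their own states and respond. For small common noise, an RL method for
such games must therefore search beyond time-invariant linear local controllers.

We have not treated the boundary case $\rho(M)=1$ in general, nor Nash bounds
for the finite population under the average cost. Our non-existence results on
$\ZZ$ concern controls that are linear in the noises of the model. Whether
nonlinear stationary equilibria exist, with bursts at random times, remains
open.

\end{document}
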